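# A Single Lyapunov Function for Sign Primal-Dual Gradient Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the convergence of sign primal-dual gradient dynamics (Sign PDGD), a model of pricing in which buyers say only "more" or "less." For a separable quadratic cost and linear constraints, Miyaoka, Urata, and Inoue proved convergence under a gain condition by treating a reaching phase and a sliding phase separately. We give a shorter proof with one continuously differentiable Lyapunov function: the squared price error plus the weighted cubes of the absolute Lagrangian gradient components. The proof covers every initial state and needs no hypothesis on the switching of the projection. We then show that one further lemma removes the gain condition.

## I. Introduction

Prices allow a supplier to divide a scarce resource among buyers whose preferences are private. A standard model of this process is primal-dual gradient dynamics (PDGD), in which demands descend and prices ascend the gradient of a Lagrangian. Since people can rarely quantify their marginal utility, the work [1] introduces Sign PDGD, in which demands respond only to the sign of the gradient.

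The convergence proof in [1] follows sliding mode control. It shows that the state reaches a surface and stays there, derives the reduced dynamics on the surface, and analyzes them as a projected dual ascent. The resulting theorem assumes that the set of active projections changes only finitely often. We know of no other proof.

In this paper, we differentiate one function along the original dynamics. The key observation is that the growth rate of the squared price error is at most a weighted sum of squared gradient components, and that the cubes of their magnitudes decay fast enough to cancel it. This removes the division into phases, the invariance of the surface, the reduced dynamics, the dual problem, and the index sets. The entire proof is Section III-B. Section III-C is a separate extension to every positive gain, which answers the request in [1, Sec. V] for a weaker sufficient condition.

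Several ingredients come from earlier work. The projection inequality in Lemma 1 is standard for PDGD [2], [3] and also underlies [1, Lemma 3]. The formula for the derivative of the gradient is the one used in [1, Lemma 1]. Rescaling one Lyapunov function so that its decay absorbs the growth of another is the technique of Sontag and Teel [4]. The extension adapts the velocity-based (Krasovskii) functions of [5], [6], which [3, Theorem 5.1] adds to a squared distance for conventional PDGD. Those functions jump when the projection switches, and we use a Lipschitz substitute. No result of these papers is assumed below.

## II. Sign PDGD

In this section, we recall the problem and the dynamics of [1].

### A. Problem Setting

The demands $x\in\mathbb R^N$ should solve

$$
\min_x\ \tfrac12(x-\bar x)^\top F(x-\bar x)\quad\text{s.t.}\quad g(x):=Ax+b=0,\quad c(x):=Cx+d\le0,
$$

where $F=\mathrm{diag}(F_1,\dots,F_N)\succ0$. The prices $z=(\lambda,\mu)$ are the multipliers of the two constraints. With $G:=[A^\top\ C^\top]$ and $v:=Gz$, the gradient of the Lagrangian in $x$ is

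$$
s:=F(x-\bar x)+v .
$$

### B. Dynamics

For a gain $\eta_x>0$, Sign PDGD is

$$
\dot x=-\eta_x\operatorname{sgn}(s),\qquad \dot\lambda=g(x),\qquad \dot\mu=[c(x)]^+_\mu . \tag{1}
$$

The $j$th entry of $[c]^+_\mu$ equals $c_j$ if $\mu_j>0$ or $c_j>0$, and equals $0$ otherwise.

A *solution* is a locally absolutely continuous curve on $[0,\infty)$, with $\mu\ge0$, that satisfies (1) almost everywhere. Here $\operatorname{sgn}(0)$ may take any value in $[-1,1]$, so the Filippov solutions considered in [1] are included. All statements involving time derivatives are meant almost everywhere.

## III. Theoretical Analysis

In this section, we first prove the convergence theorem of [1], and then remove its gain condition.

### A. Setting and Notation

As in [1], we suppose throughout that $H:=G^\top F^{-1}G\succ0$ and that there is an optimal pair $(x^\ast,z^\ast)$ with no duality gap. It satisfies the KKT conditions

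$$
F(x^\ast-\bar x)+Gz^\ast=0,\quad g(x^\ast)=0,\quad c(x^\ast)\le0,\quad \mu^\ast\ge0,\quad \mu^{\ast\top}c(x^\ast)=0 .
$$

A tilde denotes the deviation from this pair, for example $\tilde x=x-x^\ast$. Thus

$$
s=F\tilde x+G\tilde z. \tag{2}
$$

We measure the error by the positive definite quadratic form

$$
Q:=\tilde x^\top F\tilde x+\tilde z^\top H\tilde z .
$$

The gain condition of [1] is the following.

**Assumption 1 (Gain Condition).** For every $i$,

$$
\delta_i:=\eta_xF_i-\sup_{t\ge0}|\dot v_i(t)|>0 .
$$

### B. Convergence under the Gain Condition

**Lemma 1 (Price Error).** Every solution satisfies

$$
\frac{d}{dt}\|\tilde z\|^2\le s^\top F^{-1}s-Q .
$$

*Proof.* The projection can only raise $c_j$, and it does so only when $\mu_j=0$, in which case $\tilde\mu_j\le0$. Also, $\tilde\mu^\top c(x^\ast)=\mu^\top c(x^\ast)\le0$. Hence $\tilde\mu^\top\dot\mu\le\tilde\mu^\top c(x)\le\tilde\mu^\top C\tilde x$. Since $\dot\lambda=A\tilde x$,

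$$
\frac{d}{dt}\|\tilde z\|^2\le2\tilde x^\top G\tilde z=s^\top F^{-1}s-Q ,
$$

where the equality is the expansion of $s^\top F^{-1}s$ by (2). ∎

**Theorem 1 (Convergence).** Under Assumption 1, a solution from any initial state converges exponentially to $(x^\ast,\lambda^\ast,\mu^\ast)$.

*Proof.* Since $\dot s_i=-\eta_xF_i\operatorname{sgn}(s_i)+\dot v_i$,

$$
\frac{d}{dt}\frac{|s_i|^3}{3}=-\eta_xF_is_i^2+|s_i|s_i\dot v_i\le-\delta_is_i^2 . \tag{3}
$$

Together with Lemma 1, this shows that

$$
V:=\|\tilde z\|^2+\sum_i\frac{|s_i|^3}{3\delta_iF_i}\qquad\text{satisfies}\qquad\dot V\le-Q .
$$

In particular, $V\le V(0)$, so $s$ is bounded and $|s_i|^3$ is at most a constant times $s_i^2$. By (2), $V\le\kappa Q$ along the solution for some $\kappa>0$. Therefore $V(t)\le V(0)e^{-t/\kappa}$, and $\tilde z$, $s$, and $\tilde x=F^{-1}(s-G\tilde z)$ tend to zero exponentially. ∎

Theorem 1 contains [1, Theorem 1], which additionally requires a start on $s=0$ and finitely many switches of the projection. The constant $\kappa$ may depend on the solution. The discontinuity of the sign needs no separate treatment, because (3) multiplies $\operatorname{sgn}(0)$ by zero.

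**Remark 1.** The quantitative statements of [1] follow from the same inequalities. By (3), $|s_i|$ never increases, and it falls at rate at least $\delta_i$ while positive. Hence $s_i(t)=0$ for all $t\ge|s_i(0)|/\delta_i$, which gives [1, Lemmas 1 and 2]. Once $s=0$, we have $Q=2\tilde z^\top H\tilde z$ by (2). Then $\dot V\le-2\lambda_{\min}(H)V$, which is the rate in the proof of [1, Lemma 3].

### C. Extension to Every Gain

Assumption 1 was used only in (3). To dispense with it, we cube a quantity that decreases for every gain.

Choose $K>0$ with $K\ge\eta_x\sum_i|C_{ji}|$ for all $j$. Since $|\dot x_i|\le\eta_x$, the value $c_j=c_j(x)$ satisfies $\dot c_j\le K$. Define

$$
\phi_j:=\min\Big\{\tfrac12c_j^2,\ \tfrac12\max(c_j,0)^2+K\mu_j\Big\},\qquad
E:=\eta_x\|s\|_1+\tfrac12\|g(x)\|^2+\sum_j\phi_j .
$$

The first term of $E$ is the classical Lur'e–Postnikov integral of a relay, and $\phi_j$ replaces the discontinuous term $\frac12\dot\mu_j^2$ of [3], [5], [6]. On $\mu\ge0$, the function $E$ is locally Lipschitz in $(x,z)$ and satisfies $E\ge\eta_x\|s\|_1$. By the KKT conditions, it vanishes at $(x^\ast,z^\ast)$.

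**Lemma 2 (Dissipation).** For every $\eta_x>0$, every solution satisfies $\dot E\le-\dot x^\top F\dot x$.

*Proof.* Fix $t>0$ at which (1) holds and all $|s_i|$ and $\phi_j$ are differentiable in time. Almost every $t$ qualifies. If two functions are differentiable at $t$, agree at $t$, and one lies below the other, then their derivatives at $t$ agree. Applying this to $-\dot x_i(t)s_i(\cdot)\le\eta_x|s_i(\cdot)|$ gives

$$
\frac{d}{dt}\,\eta_x\|s\|_1=-\dot x^\top\dot s .
$$

For the same reason, $\dot\phi_j$ is the derivative of any entry that attains the minimum at $t$. There are two cases.

- Suppose that $c_j\le0$ and $K\mu_j\le\frac12c_j^2$. The second entry attains the minimum and $\dot\mu_j\le0$, so $\dot\phi_j=K\dot\mu_j\le\dot c_j\dot\mu_j$.
- Otherwise, the first entry attains the minimum, and $c_j>0$ or $\mu_j>0$. Then $\dot\mu_j=c_j$, so $\dot\phi_j=\dot c_j\dot\mu_j$.

Summing, we obtain

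$$
\dot E\le-\dot x^\top(F\dot x+G\dot z)+\dot\lambda^\top A\dot x+\dot\mu^\top C\dot x=-\dot x^\top F\dot x .\qquad∎
$$

**Theorem 2 (Convergence for Every Gain).** The conclusion of Theorem 1 holds for every $\eta_x>0$, without Assumption 1.

*Proof.* Let $\gamma:=\eta_x^4\min_iF_i^2$. We have $\eta_x|s_i|\le E$, and $|\dot x_i|=\eta_x$ whenever $s_i\ne0$. Hence $\eta_x^2|s_i|\le E|\dot x_i|$ for every $i$, and Lemma 2 gives

$$
\frac{d}{dt}\frac{E^3}{3}\le-E^2\,\dot x^\top F\dot x\le-\eta_x^4\,s^\top Fs\le-\gamma\,s^\top F^{-1}s .
$$

By Lemma 1,

$$
U:=\|\tilde z\|^2+\frac{E^3}{3\gamma}\qquad\text{satisfies}\qquad\dot U\le-Q .
$$

Thus $\tilde z$, $E$, and $s$ are bounded, and so is $\tilde x$ by (2). Since $E$ is locally Lipschitz and vanishes at the optimum, $E^2$ is at most a constant times $Q$ along the solution. Hence $U\le\kappa Q$ for some $\kappa>0$. It follows that $U$ decays exponentially, and so do $\tilde z$, $s$, and $\tilde x$. ∎

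**Remark 2.** For every gain, $s$ vanishes identically after a finite time. Indeed, if $c_j(x^\ast)<0$, then eventually $c_j(x)\le c_j(x^\ast)/2$, so $\mu_j$ reaches zero and stays there. Every other component of $\dot z$ is bounded in magnitude by that of a constraint value tending to zero. Hence Assumption 1 holds from some time onward, and Remark 1 applies. This agrees with the simulation in [1, Sec. IV-D], where the gain condition fails temporarily but the state returns to $s=0$ and converges.

## IV. Conclusion

In this paper, we proved the convergence theorem for Sign PDGD by adding two differential inequalities, one for the squared price error and one for the cubed magnitudes of the gradient components. Cubing a velocity-based function instead gave convergence for every positive gain. Both arguments are in continuous time, and the chattering of discrete-time implementations remains to be analyzed.
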